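# Hiding Identities in Groups: Tight Bounds for Private Estimation When Each Group Shares a Key

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ users belongs to one of $d$ groups, and the members of a group observe the same number in $[0,1]$. An untrusted server wants $k$ of these numbers, while every user's group must remain $\epsilon$-differentially private, with $\epsilon\le1$. In the local model, this takes groups of size at least of order $\sqrt n/\epsilon$. We determine what changes when the members of each group share a random key known only to them. If every group has at least $m$ members, where $n\ge4md$ and $m\ge4\log(4k)$, the minimax squared error per number is $\exp(-\Theta(1+\epsilon^2m/\sqrt{dk}))$. For fixed $\epsilon$ and $m$ of order $n/d$, one number can thus be learned exactly when $m=\omega(n^{1/3})$, while the whole list still needs $m=\omega(\sqrt n)$. For $d\ge3$, the minimax error in estimating $k$ group sizes is $\Theta(\min\{n,\sqrt n/\epsilon,\sqrt{dk}/\epsilon^2\})$. Two rounds attain these bounds. The lower bounds hold for any finite number of rounds of finite messages, even if each group acts as a single party. For $d\ge3$, keys alone cannot break the $\sqrt n$ barrier in one round.**

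## I. Introduction

Differential privacy [1] limits what an observer can learn about one person. Its local version (LDP) [2] needs no trusted curator, because users randomize their own reports. The cost is that $n$ independent noise terms accumulate, so counts have error of order $\sqrt n$, even with interaction [3], [4].

Girgis, Data and Diggavi [5] asked how a server can learn a list of $d$ values when each user sees one entry and wants to hide which one. In their example, students report on their classrooms without disclosing where they are. For fixed $d$ and $\epsilon$, their LDP estimators are consistent if every value is seen by $\omega(\sqrt n)$ users. They leave lower bounds open.

This problem has a feature that general LDP problems lack. Students in one classroom have no need to hide their location from each other, and they can all see a random signal that outsiders cannot. The group is therefore a circle of trust, although its membership is the secret to be protected. It cannot appoint a spokesperson, since that would expose her. So is $\sqrt n$ the price of hiding identities, or only the price of making users act alone?

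**Our contributions.** We give each group an independent secret key. Different groups share no secret, all messages are public and carry the sender's name, and the server is computationally unbounded. For pure privacy with $\epsilon\le1$, we prove the following.

- **Values.** Suppose all groups have at least $m$ members, with $n\ge4md$ and $m\ge4\log(4k)$. The optimal error exponent for $k$ requested values is of order $\epsilon^2m/\sqrt{dk}$, which does not depend on $n$. For fixed $\epsilon$ and $m$ of order $n/d$, the critical group size is $(nk)^{1/3}$.
- **Frequencies.** For $d\ge3$, we find the minimax error for $k$ group sizes up to universal constants. It stops growing with $n$ at $\sqrt{dk}/\epsilon^2$.
- **Rounds.** Two rounds suffice for both results. For $d\ge3$, the $\sqrt n$ barrier remains in one round. In particular, the condition of [5] is necessary in its own model.

The protocol makes the random bits of each group nearly cancel. A group then adds noise of order $1/\epsilon$ to their sum, whatever its size. A group of $m$ users can shift the sum by about $\epsilon m$, which is visible once it exceeds $\sqrt d/\epsilon$.

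The lower bound must account for this help. The messages of other groups now carry information about a value that those groups do not know. We bound all such information by an identity that compares what the transcript reveals about the groups separately and jointly.

**Related work:** LDP heavy-hitter protocols [6], [7], applied to pairs of an index and a quantized value, recover $B$ bits from groups of size about $\sqrt{n(B+\log d)}/\epsilon$. Exponentially small error is therefore already available above $\sqrt n$. Group labels are also protected in [8], where users randomize independently. The interactive lower bounds of [3], [4], [9], [10] use the independence of the users' randomness, which keys remove.

Correlated noise is an old remedy. Keys that connect all users allow secure sums [11]. Joint randomized response [12] correlates users in secret random pairs, and in [13] users trust their neighbors in a known graph. Prochlo [14] lets users with the same value disclose it jointly, using a shuffler and cryptography. Cryptogenography [15], [16] studies how informed players can leak a secret without being identified. We know of no earlier tight bounds when the trust structure is itself the private data.

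Our first round is a one-time version of a secret handshake [17]. Our second combines the exponential mechanism [18] with random coding. The identity behind our lower bound adapts the dependence balance idea of Hekstra and Willems [19].

**Paper organization.** Section II defines the model. Section III states the results and algorithms, and Section IV proves them.

## II. Problem Formulation

Let $d\ge2$ and $\boldsymbol\theta\in[0,1]^d$. An assignment $\mathbf a\in[d]^n$ puts user $i$ in group $a_i$, where she observes $a_i$ and $\theta_{a_i}$. Write $S_j=\{i:a_i=j\}$ and $n_j=|S_j|$.

Throughout, $0<\epsilon\le1$ and $1\le k\le d$. Logarithms are natural unless marked, and $c,C$ denote positive universal constants. We write $x\in e^{\pm\eta}y$ for $e^{-\eta}y\le x\le e^\eta y$.

### A. Private Protocols with Group Keys

**Definition 1.** A *keyed protocol* uses a public coin with finite range, a key $K_j$ for each group, and a private coin for each user. These are independent, and their laws do not depend on $(\mathbf a,\boldsymbol\theta)$. In each of finitely many rounds, every user $i$ broadcasts a symbol from a finite alphabet. She computes it from $a_i$, $\theta_{a_i}$, $K_{a_i}$, her private coin, the public coin, and the symbols of earlier rounds.

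In a *cooperative protocol*, she may also use the set $S_{a_i}$. The *transcript* $\Pi$ consists of the public coin and all symbols, labeled by sender.

In a cooperative protocol, each group can act as a single party. Every keyed protocol is cooperative.

**Definition 2.** A protocol is *$\epsilon$-private* if, for all $\boldsymbol\theta$, all $\mathbf a,\mathbf a'\in[d]^n$ that differ in one coordinate, and all $\pi$,
$$\Pr[\Pi=\pi\mid\mathbf a,\boldsymbol\theta]\le e^\epsilon\Pr[\Pi=\pi\mid\mathbf a',\boldsymbol\theta].\tag{1}$$

With one round and only private coins, this is Definition 1 of [5] for finite output alphabets.

### B. Minimax Risks

The server is interested in groups $1,\dots,k$. Let $\mathcal A_m$ be the set of assignments in which every group has at least $m$ members. Define
$$r_k=\inf\ \max_{j\le k}\ \sup_{\boldsymbol\theta}\ \sup_{\mathbf a\in\mathcal A_m}\mathbb E(\hat\theta_j-\theta_j)^2,\qquad f_k=\inf\ \max_{j\le k}\ \sup_{\mathbf a\in[d]^n}\sqrt{\mathbb E(\hat n_j-n_j)^2}.$$
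The infima are over $\epsilon$-private keyed protocols and estimators based on $\Pi$. The values play no role in $f_k$.

The class $\mathcal A_m$ is that of [5, Theorem 2] with $\delta=m/n$. The minimax $\ell_2^2$ risk for the whole list lies between $r_d$ and $d\,r_d$.

**Remark 1.** (Scope) Keys require more trust than LDP. In our protocols, the members of a group learn who the other members are, and so does anyone who obtains their key. Our lower bounds hold despite this trust. They do not cover approximate privacy or a server that knows all group sizes exactly.

## III. Main Results

### A. A Two-Round Algorithm for the Values and its Optimality

**Theorem 1.** *Let $n\ge4md$ and $m\ge4\log(4k)$, and put $\Gamma=\epsilon^2m/\sqrt{dk}$. Then*
$$c\,e^{-C\Gamma}\le r_k\le C\,e^{-c\Gamma}.$$
*The two-round keyed protocol* VALUE-EST *attains the upper bound. The lower bound also holds for cooperative protocols with any number of rounds.*

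Substituting $d=\Theta(n/m)$ gives the threshold.

**Corollary 1.** *Fix $\epsilon$, and suppose in addition that $n=O(md)$. Then $r_k\to0$ if and only if $m=\omega((nk)^{1/3})$. This means $m=\omega(n^{1/3})$ for $k=1$ and $m=\omega(\sqrt n)$ for $k=d$.*

Both of our estimators use the following procedure. Set $\gamma=\epsilon/24$.

---
**Algorithm 1** QUIET-SUM: private superposition of group signals

**Inputs:** A number of blocks $T$. For each group $j$, a sign vector $\mathbf c_j\in\{\pm1\}^T$, which may depend on $\theta_j$ and the public coin, and an amplitude function $w_j\ge0$ with $|w_j(s+1)-w_j(s)|\le1/T$.

1. The public coin gives each user an independent uniform block $b(i)\in[T]$. The key $K_j$ contains independent uniform $L$-bit tags $K_{j,1},\dots,K_{j,n}$, where $L=T+\lceil\log_2(n^3d)\rceil$.
2. *First round.* User $i$ broadcasts $K_{a_i,i}$. Group $j$ forms the roster $\hat S_j=\{i:K_{a_i,i}=K_{j,i}\}$.
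3. For $S\subseteq[n]$, let $S^l=\{i\in S:b(i)=l\}$ and $v_{j,l}(S)=\min\{w_j(|S|),\gamma|S^l|/8\}$. Define a law on $\{\pm1\}^S$ by
$$\nu_{j,S}(z)\propto\exp\Big(-\gamma\sum_{l=1}^T\Big|\sum_{i\in S^l}z_i-v_{j,l}(S)\Big|\Big).\tag{2}$$
Using fresh randomness from $K_j$, all members of group $j$ draw the same $z\sim\nu_{j,\hat S_j}$.
4. *Second round.* User $i$ of group $j$ broadcasts the bit $Y_i=c_{j,b(i)}z_i$.
5. The server computes $R_l=\sum_{i:b(i)=l}Y_i$ for $l\in[T]$.

---
**Algorithm 2** VALUE-EST: estimation of $\theta_1,\dots,\theta_k$

1. Set $T=\lfloor2^{-8}\gamma^2m\sqrt{k/d}\rfloor$. If $T=0$, output $1/2$ for every value and stop.
2. Split $[0,1]$ into $M=\lfloor e^{T/(160k)}\rfloor$ equal intervals. The public coin gives every pair of a group and an interval an independent uniform codeword in $\{\pm1\}^T$.
3. Run QUIET-SUM, where $\mathbf c_j$ is group $j$'s codeword for the interval containing $\theta_j$. Use the constant amplitude $w=\gamma m/(16T)$ for $j\le k$, and amplitude $0$ for $j>k$.
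4. For $j\le k$, output the midpoint of an interval whose group-$j$ codeword has the largest inner product with $\mathbf R$.

---

Groups with $j>k$ send no signal. Their task is to keep their own sums near zero, so that the requested groups can be heard.

### B. Frequency Estimation with Group Keys

**Theorem 2.** *For $d\ge3$ and $n\ge1$,*
$$f_k=\Theta\Big(\min\Big\{n,\ \frac{\sqrt n}{\epsilon},\ \frac{\sqrt{dk}}{\epsilon^2}\Big\}\Big).$$
*At most two rounds are needed. The lower bound also holds for cooperative protocols with any number of rounds.*

The first two terms are attainable under LDP. The next algorithm attains the third.

---
**Algorithm 3** COUNT-EST: estimation of $n_1,\dots,n_k$

1. Let $T$ be the power of two with $k\le T<2k$. Let $\mathbf c_1,\dots,\mathbf c_k$ be distinct rows of a $T\times T$ Hadamard matrix. The other sign vectors are all ones.
2. Run QUIET-SUM with $w_j(s)=\gamma s/(16T)$ for $j\le k$, and $w_j=0$ for $j>k$.
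3. For $j\le k$, output $16\langle\mathbf c_j,\mathbf R\rangle/\gamma$, clipped to $[0,n]$.

---

### C. One Round Is Not Enough

**Theorem 3.** *Let $d\ge3$, and restrict the infima defining $f_k$ and $r_k$ to one-round keyed protocols. Then $f_k\ge c\min\{n,\sqrt n/\epsilon\}$. Under the hypotheses of Theorem 1, also $r_k\ge c\exp(-C\epsilon^2m^2/n)$.*

The gain thus depends on the members of a group finding each other. If they already know each other, the first round of QUIET-SUM can be omitted.

### D. An Information Inequality for Cooperating Groups

The lower bounds of Theorems 1 and 2 follow from one inequality.

**Theorem 4.** *Let $J\subseteq[d]$, and let $\boldsymbol\alpha$ be a probability vector on $[d]$ with positive entries and $\alpha_j\le1/2$ for $j\in J$. Suppose that $N$ users, called hidden, draw their groups independently from $\boldsymbol\alpha$, and that all other users have fixed groups outside $J$. Let $\theta_1,\dots,\theta_d$ take finitely many values and be independent of each other and of $\mathbf a$. Then every $\epsilon$-private cooperative protocol satisfies*
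$$\sum_{j\in J}I(\theta_j;\Pi)\le170\,\epsilon^2N\sum_{j=1}^d\alpha_j^2.$$

The freedom to choose $N$ makes this tight. With $k\le d/2$ requested groups of size about $m$, the right side is of order $\epsilon^2(km^2/N+N/d)$. This is smallest near $N=m\sqrt{dk}$, which can be far below $n$.

## IV. Proofs

We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. We begin with two properties of Algorithm 1.

**Lemma 1.** QUIET-SUM *is $\epsilon$-private.*

*Proof.* Fix $\boldsymbol\theta$ and the public coin. Adding a user $i\notin S$ changes one inner sum in (2) by $1$. It changes the numbers $v_{j,l}$ by at most $1+\gamma/8$ in total. The exponent therefore changes by at most $3\gamma$. Applying this to the weights and to the normalizing constants gives
$$\nu_{j,S\cup\{i\}}(z,z_i)\in e^{\pm6\gamma}\,\nu_{j,S}(z)/2.\tag{3}$$

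For every $\mathbf a$, the broadcast tags are independent and uniform. Given these tags, the rosters are distributed as $S_j\cup F_j$, where each user lies in each $F_j$ independently with probability $2^{-L}$. The law of the $F_j$ does not depend on $\mathbf a$. It therefore suffices to prove (1) for the second round with the $F_j$ fixed.

The second-round bits $y$ have probability $\prod_j\Lambda_j(S_j)$. Here $\Lambda_j(S)$ is the probability under $\nu_{j,S\cup F_j}$ that $c_{j,b(i')}z_{i'}=y_{i'}$ for all $i'\in S$. Fix a user $i$. For $S\not\ni i$, let $\Lambda_j^0(S)$ be the probability of the same event under $\nu_{j,(S\cup F_j)\setminus\{i\}}$. Summing (3) over the unconstrained coordinates gives
$$\Lambda_j(S)\in e^{\pm6\gamma}\Lambda^0_j(S),\qquad\Lambda_j(S\cup\{i\})\in e^{\pm6\gamma}\Lambda_j^0(S)/2.$$

Moving $i$ from group $j$ to group $h$ affects two factors. Both before and after the move, their product lies in $e^{\pm12\gamma}\Lambda_j^0(S_j\setminus\{i\})\Lambda_h^0(S_h\setminus\{i\})/2$. The ratio is thus at most $e^{24\gamma}=e^\epsilon$. ∎

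**Lemma 2.** *Let $0\le v\le\gamma s/8$. Draw $z\in\{\pm1\}^s$ with probability proportional to $e^{-\gamma|X-v|}$, where $X=\sum_iz_i$. Then*
$$|\mathbb EX-v|\le4/\gamma,\qquad\mathbb E(X-v)^2\le16/\gamma^2,$$
*and $\mathbb Ee^{\lambda X}\le\exp(\lambda\mathbb EX+16\lambda^2/\gamma^2)$ for $|\lambda|\le\gamma/4$. If $v=0$, then $\mathbb EX=0$.*

*Proof.* The case $s=0$ is trivial, and the last claim follows from symmetry. Let $p$ be the mass function of $X$. For $x$ in its support,
$$\frac{p(x+2)}{p(x)}=e^{-2\gamma}\frac{s-x}{s+x+2}\le e^{-\gamma}\quad\text{if }x\ge v,$$
$$\frac{p(x-2)}{p(x)}=e^{-2\gamma}\frac{s+x}{s-x+2}\le e^{-2\gamma}\frac{1+\gamma/8}{1-\gamma/8}\le e^{-\gamma}\quad\text{if }x<v.$$
On each side of $v$, the nearest support point is within distance $2$. Hence $\Pr[|X-v|>u]\le e^{-\gamma(u/2-1)}\le2e^{-\gamma u/2}$.

Integration gives $\mathbb E|X-v|^q\le2\,q!\,(2/\gamma)^q$, which yields the first two bounds. For the third,
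$$\mathbb Ee^{\lambda(X-v)}\le1+\lambda\mathbb E(X-v)+2\sum_{q\ge2}(2|\lambda|/\gamma)^q\le1+\lambda\mathbb E(X-v)+16\lambda^2/\gamma^2.\qquad∎$$

Some roster is wrong with probability at most $nd2^{-L}\le n^{-2}2^{-T}$. This event depends only on the tags. In both upper bounds, we assume correct rosters and add the cost of this event at the end. Then
$$R_l=\sum_{h=1}^dc_{h,l}X_{h,l},$$
where $X_{h,l}$ is the sum of group $h$'s variables $z_i$ in block $l$. Given the blocks, the $X_{h,l}$ are independent of each other and of the signs. Each satisfies Lemma 2 with $v=v_{h,l}(S_h)$.

### Proof of Theorem 1

**Proof of privacy.** The amplitudes are constant, so Lemma 1 applies.

**Proof of the upper bound.** If $T=0$, then $\Gamma\le C$ and there is nothing to prove. Otherwise $T/k\ge c\Gamma$ and
$$w\ge\frac{16}\gamma\sqrt{d/k}.\tag{4}$$

Fix $j\le k$. Call block $l$ *full* if $|S_j^l|\ge m/(2T)$, so that $v_{j,l}(S_j)=w$. Suppose that more than $T/4$ blocks are not full. Then some set of $\lceil T/4\rceil$ blocks contains less than half its expected number of members of $S_j$. That expectation is at least $m/4$. So this happens with probability at most $2^Te^{-m/32}\le e^{-m/64}$. Fix blocks for which it does not happen.

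Let $\mathbf c'$ be another codeword of group $j$, and let $\xi_l=\mathbf 1\{c'_l\ne c_{j,l}\}$. The server can choose $\mathbf c'$ only if $\sum_l\xi_lD_l\le0$, where
$$D_l=X_{j,l}+\sum_{h\ne j}c_{j,l}c_{h,l}X_{h,l}.$$
The $\xi_l$ are fair bits and the products $c_{j,l}c_{h,l}$ are fair signs. All of them are independent of each other and of the $X_{h,l}$.

By Lemma 2 and (4), we have $\mathbb EX_{j,l}\ge v_{j,l}(S_j)-w/4$. Also $|\mathbb EX_{h,l}|\le5w/4$ for $h\le k$, and $\mathbb EX_{h,l}=0$ for $h>k$. Take $\lambda=1/(4kw)\le\gamma/4$. Lemma 2 and $\cosh x\le e^{x^2/2}$ give
$$\log\mathbb Ee^{-\lambda D_l}\le-\lambda\Big(v_{j,l}(S_j)-\frac w4\Big)+\lambda^2\Big(\frac{25kw^2}{32}+\frac{16d}{\gamma^2}\Big)\le-\lambda\Big(v_{j,l}(S_j)-\frac w2\Big).$$
The last step uses $16d/\gamma^2\le kw^2/16$.

Put $x=\lambda w/2=1/(8k)$. Then $\mathbb Ee^{-\lambda\xi_lD_l}$ is at most $e^x$ for every block, and at most $(1+e^{-x})/2\le e^{-0.48x}$ for a full block. Therefore
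$$\Pr\Big[\sum_l\xi_lD_l\le0\Big]\le e^{-0.36xT+0.25xT}\le e^{-T/(80k)}.$$
A union bound over the codewords gives
$$\mathbb E(\hat\theta_j-\theta_j)^2\le M^{-2}+Me^{-T/(80k)}+e^{-m/64}+2^{-T}\le7e^{-T/(160k)}.$$

**Proof of the lower bound.** Let $k'=\min\{k,\lfloor d/2\rfloor\}\ge k/3$ and $J=[k']$. Take $N=\lceil3m\sqrt{dk'}\rceil$ hidden users. Put $\alpha_j=2m/N$ for $j\in J$, which has total mass below $1/2$, and spread the remaining mass evenly over the other groups. Since $N\le3md$, we can fix the other users in groups outside $J$, with at least $m$ in each.

Let the $\theta_j$ be independent and uniform on $\{0,1/M,\dots,(M-1)/M\}$, where $M$ is now a free parameter. Since $N\le4m\sqrt{dk'}$,
$$N\sum_j\alpha_j^2\le\frac{4m^2k'}N+\frac{2N}d\le10m\sqrt{k'/d}.$$
By Theorem 4, some $j\in J$ has $I(\theta_j;\Pi)\le3000\,\Gamma$.

Choose $M=\lceil16e^{12000\Gamma}\rceil$. Fano's inequality gives $|\hat\theta_j-\theta_j|\ge1/(2M)$ with probability at least $3/4$. Also $\Pr[\mathbf a\notin\mathcal A_m]\le ke^{-m/4}\le1/4$. With probability at least $1/2$, the assignment is therefore in $\mathcal A_m$ and the error is at least $1/(2M)$. Hence the risk is at least $1/(8M^2)$. ∎

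### Proof of Theorem 2

**Proof of privacy.** The amplitudes have slope at most $\gamma/(16T)$, so Lemma 1 applies.

**Proof of the upper bound.** The output $0$ has error at most $n$. Randomized response on each bit of the indicator vector of $a_i$ has error $O(\sqrt n/\epsilon)$; this is Algorithm 3 of [5].

For COUNT-EST, put $U_{h,l}=X_{h,l}-w_h(n_h)$. By orthogonality of the Hadamard rows, the error for group $j$ before clipping is
$$\frac{16}\gamma\sum_{h=1}^dB_h,\qquad B_h=\sum_lc_{j,l}c_{h,l}U_{h,l}.$$
The $B_h$ are independent, because different groups have independent block labels and independent keys.

Let $h\le k$ and $s=n_h/T$. We have $v_{h,l}(S_h)<w_h(n_h)$ only if $|S_h^l|<s/2$. Hence
$$\mathbb EU_{h,l}^2\le\frac{32}{\gamma^2}+2\Big(\frac{\gamma s}{16}\Big)^2e^{-s/8}\le\frac{34}{\gamma^2}.$$
There are three cases.

- If $h=j$, then $\mathbb EB_h^2\le34T^2/\gamma^2$.
- If $h\le k$ and $h\ne j$, the signs in $B_h$ sum to zero and the $U_{h,l}$ are exchangeable. So $\mathbb EB_h=0$ and $\mathbb EB_h^2=T(\mathbb EU_{h,1}^2-\mathbb EU_{h,1}U_{h,2})\le68T/\gamma^2$.
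- If $h>k$, the $U_{h,l}$ are independent and centered given the blocks. So $\mathbb EB_h=0$ and $\mathbb EB_h^2\le16T/\gamma^2$.

Thus $\mathbb E(\sum_hB_h)^2\le272\,dk/\gamma^2$. Wrong rosters add at most $1$ to the mean squared error, which is therefore $O(dk/\epsilon^4)$.

**Proof of the lower bound.** Consider a protocol with worst-case root mean squared error $f$. We use two testing facts.

(i) *Always $f\ge1/4$.* Take neighboring assignments with $n_1=0$ and $n_1=1$. By (1), the test $\hat n_1\ge1/2$ errs on one of them with probability at least $1/(1+e)>1/4$.

(ii) *Let $j\le k$, and let two random assignments give transcript laws within total variation distance $0.15$. If $n_j=0$ under the first, and $n_j$ is binomial with mean $\mu\ge16$ under the second, then $f\ge\mu/7$.* Indeed, the two error probabilities of the test $\hat n_j\ge\mu/4$ sum to at least $0.85$ and at most $32f^2/\mu^2+e^{-2}$.

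Put $n_0=\min\{n,dk/\epsilon^2\}$. The claimed rate equals $\Delta=\min\{n_0,\sqrt{n_0}/\epsilon\}$. Let $\eta=10^{-6}$ and $\mu=\eta\Delta/2$. By (i), we may assume $\mu\ge16$. Set
$$N=\lceil\eta n_0\rceil\le2\eta n_0,\qquad k'=\min\{k,\lfloor d/3\rfloor,\lfloor n_0/\Delta\rfloor\}\ge1.$$
We have $k'\ge\min\{k/5,\epsilon\sqrt{n_0}/2\}$ and $\epsilon^2n_0\le dk\le d^2$. Together these give $\epsilon^2n_0\le5dk'$.

Build a protocol for $d-k'$ groups as follows. Each group $j\le k'$ holds a uniform bit $\theta_j$. It runs the given protocol under label $j$ if $\theta_j=1$, and under label $k'+j$ otherwise. The other $d-2k'\ge d/3$ groups use the remaining labels. This protocol is cooperative and $\epsilon$-private.

Apply Theorem 4 with $J=[k']$ and $\alpha_j=\mu/N$ on $J$, which has total mass at most $1/2$. Spread the remaining mass evenly, and fix the users who are not hidden outside $J$. Some $j\le k'$ then satisfies
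$$I(\theta_j;\Pi)\le170\,\epsilon^2\Big(\frac{\mu^2}N+\frac{3N}{dk'}\Big)\le170\cdot31\,\eta<0.01.$$
By Pinsker's inequality, the transcript laws given $\theta_j=0$ and $\theta_j=1$ are within distance $\sqrt{0.02}<0.15$. Fact (ii) gives $f\ge\mu/7$. ∎

### Proof of Theorem 3

**A derivative bound.** Fix $\boldsymbol\theta$. Let $G^j$ be the vector of symbols that the $n$ users would send if all were in group $j$, using separate private coins for each $j$. Given the public coin, the vectors $G^j$ are independent. Since there is one round, we may realize user $i$'s symbol as $G_i^{a_i}$.

Let $P_i^j(\cdot\mid G^j_{-i})$ be the law of $G_i^j$ given the other coordinates and the public coin. For $j\in\{1,2\}$, put everyone in group $j$ and then move user $i$ to group $3$. By (1), $P_i^j(\cdot\mid G^j_{-i})$ is within a factor $e^{\pm\epsilon}$ of the law of $G_i^3$ given the coin. Hence
$$\rho_i:=\frac{P_i^1(G_i^2\mid G^1_{-i})}{P_i^2(G_i^2\mid G^2_{-i})}\in[e^{-2\epsilon},e^{2\epsilon}].$$

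Let $N$ hidden users independently join groups $1,2,3$ with probabilities $u,\frac12-u,\frac12$, where $0\le u\le1/4$. Fix the other users outside group $1$. For an event $A$ determined by the transcript, let $g(u)=\Pr_u[A]$. For $u>0$,
$$g'(u)=\sum_{i\text{ hidden}}\big(\Pr\nolimits_u[A\mid a_i=1]-\Pr\nolimits_u[A\mid a_i=2]\big).$$

Condition on everything except $G_i^1$ and $G_i^2$. Weighting by $\rho_i$ turns the conditional law of $G_i^2$ into that of $G_i^1$. When $a_i=3$, the transcript involves neither symbol. Therefore
$$\Pr\nolimits_u[A\mid a_i=1]=\mathbb E_u[\rho_i\mathbf 1_A\mid a_i=2],\qquad\mathbb E_u[(\rho_i-1)\mathbf 1_A\mid a_i=3]=0.$$
It follows that $g'(u)=\mathbb E_u[Z\mathbf 1_A]$, where
$$Z=\sum_{i\text{ hidden}}(\rho_i-1)\Big(\frac{\mathbf 1\{a_i=2\}}{1/2-u}-\frac{\mathbf 1\{a_i=3\}}{1/2}\Big).$$

Given the coin and all $G^j$, the summands are independent, centered, and bounded by $26\epsilon$. Put $\tau=26\epsilon\sqrt n$. Then $|g'|\le\tau$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\tau^2/2}$.

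By Jensen's inequality, $\lambda\mathbb E[Z\mid A]\le\lambda^2\tau^2/2+\log(1/g)$ for all real $\lambda$. So $|g'|\le\tau g\sqrt{2\log(1/g)}$. By (1), $g$ is either identically zero or everywhere positive. In the second case,
$$\sqrt{1+\log(1/g(u))}\quad\text{is $\tau$-Lipschitz in }u.\tag{5}$$

**Frequencies.** Take $N=n$ and $u_0=\min\{1/4,0.15/\tau\}$. The transcript laws at $0$ and $u_0$ are within distance $0.15$. Facts (i) and (ii), with $\mu=nu_0$, prove the bound.

**Values.** Fix $m$ users in each of groups $2,\dots,d$, and hide the rest. Then $N\ge3n/4\ge9m$. Take $u_0=2m/N$, so that $\tau u_0\le70\epsilon m/\sqrt n$. Let $M=\lceil\exp((2+\tau u_0)^2)\rceil$.

The events $A_x=\{|\hat\theta_1-x|<1/(2M)\}$, for $x\in\{0,1/M,\dots,(M-1)/M\}$, are disjoint. At $u=0$, the transcript law does not depend on $\theta_1$. So some $x$ has $\Pr_0[A_x]\le1/M$.

Set $\theta_1=x$. By (5), $\Pr_{u_0}[A_x]\le e^{-3}<1/4$. Also $\Pr_{u_0}[\mathbf a\notin\mathcal A_m]\le e^{-m/4}\le1/4$. The risk is therefore at least $1/(8M^2)$. ∎

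### Proof of Theorem 4

List the symbols round by round as $W_1,W_2,\dots$, and let $i(t)$ be the sender of $W_t$. Let $\Pi_t$ consist of the public coin and the first $t$ symbols. Write $V_j=(S_j,\theta_j)$, $V=(V_1,\dots,V_d)$ and $\kappa=e^\epsilon-1$.

Privacy enters only through the following observation. Let $i$ be hidden, let $O$ be any function of $(\Pi,\boldsymbol\theta,\mathbf a_{-i})$, and let $p=\Pr[a_i=j\mid O]$. Since $a_i$ is independent of $(\boldsymbol\theta,\mathbf a_{-i})$, (1) and Bayes' rule give $p/(1-p)\in e^{\pm\epsilon}\alpha_j/(1-\alpha_j)$. Hence
$$|p-\alpha_j|\le\kappa\,\alpha_j(1-\alpha_j),\qquad\text{and}\qquad p\le3/4\ \text{ if }j\in J.\tag{6}$$

**Step 1: A balance identity.** Define
$$\beta_{j,t}=\mathbb E\Big[\mathbf 1\{a_{i(t)}\ne j\}\,D\big(P_{W_t\mid\Pi_{t-1},V_j}\,\big\|\,P_{W_t\mid\Pi_{t-1}}\big)\Big].$$
This measures how much better than the server group $j$ predicts a symbol sent by an outsider. We claim that
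$$\sum_{j,t}\beta_{j,t}=\sum_jI(V_j;\Pi)-I(V;\Pi).\tag{7}$$

Different groups use independent randomness. Given $V$ and the public coin, the probability of a transcript prefix is therefore a product over groups. The $j$th factor depends only on the prefix and $V_j$. Appending a symbol changes only the factor of its sender's group.

The event $\{a_{i(t)}=j\}$ is determined by $V_j$. On this event, the factorization gives $P_{W_t\mid\Pi_{t-1},V}=P_{W_t\mid\Pi_{t-1},V_j}$. Exactly one of these $d$ events occurs, so
$$\sum_jI(V_j;W_t\mid\Pi_{t-1})=I(V;W_t\mid\Pi_{t-1})+\sum_j\beta_{j,t}.$$
Summing over $t$ proves (7).

**Step 2: Privacy bounds the balance.** For hidden $i$, let $p_{ij}=\Pr[a_i=j\mid\Pi,\boldsymbol\theta,\mathbf a_{<i}]$. The chain rule and independence give
$$I(\mathbf a;\Pi\mid\boldsymbol\theta)=\sum_{i\text{ hidden}}\mathbb E\sum_jp_{ij}\log\frac{p_{ij}}{\alpha_j}.$$
Next apply the chain rule to the independent indicators $\mathbf 1\{a_i=j\}$. Further conditioning reduces their entropy, so
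$$I(S_j;\Pi\mid\theta_j)\le\sum_{i\text{ hidden}}\mathbb E\Big[p_{ij}\log\frac{p_{ij}}{\alpha_j}+(1-p_{ij})\log\frac{1-p_{ij}}{1-\alpha_j}\Big].$$
Independence of the values also gives $\sum_jI(\theta_j;\Pi)\le I(\boldsymbol\theta;\Pi)$.

Substitute these three relations into (7). The terms $p_{ij}\log(p_{ij}/\alpha_j)$ cancel. Using $\log x\le x-1$, then $\sum_j(\alpha_j-p_{ij})=0$, and then (6), we obtain
$$\sum_{j,t}\beta_{j,t}\le\sum_{i\text{ hidden}}\mathbb E\sum_j\frac{(p_{ij}-\alpha_j)^2}{1-\alpha_j}\le\kappa^2N\sum_j\alpha_j^2.\tag{8}$$

**Step 3: A comparison of divergences.** For laws on a finite set with $P\le4Q$ and $Q\ll\bar P$,
$$D(P\|\bar P)\le6D(Q\|\bar P)+2\chi^2(P\|Q).\tag{9}$$
To see this, let $\phi(x)=x\log x-x+1$, so that $(\sqrt x-1)^2\le\phi(x)\le(x-1)^2$. For $\rho,x\ge0$,
$$\phi(\rho x)=\rho\phi(x)+x\phi(\rho)+(\rho-1)(x-1).$$
With $y=\sqrt x-1$, the last term equals $2(\rho-1)\sqrt x\,y+(1-\rho)y^2$, which is at most $x(\rho-1)^2+2y^2$. Thus
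$$\phi(\rho x)\le(\rho+2)\phi(x)+2x(\rho-1)^2.$$
Take $\rho=P/Q$ (or $1$ where $Q=0$) and $x=Q/\bar P$. Averaging under $\bar P$ proves (9).

**Step 4: Information about one value.** Fix $j\in J$, and let $q^i_t=\Pr[a_i=j\mid\Pi_t,\theta_j]$. By (6), $q_t^i\le3/4$ for hidden users. For the other users, $q_t^i=0$.

Fix $t$ and put $i=i(t)$. Consider three laws of $W_t$:

- $\bar P$, its law given $\Pi_{t-1}$;
- $P$, its law given $\Pi_{t-1}$ and $\theta_j$;
- $Q$, its law given $\Pi_{t-1}$, $\theta_j$ and $a_i\ne j$.

By Bayes' rule, $P/Q=(1-q^i_{t-1})/(1-q^i_t)\le4$. Consequently,
$$\mathbb E\,\chi^2(P\|Q)=\mathbb E\frac{(q_t^i-q_{t-1}^i)^2}{(1-q_t^i)(1-q_{t-1}^i)}\le16\,\mathbb E(q_t^i-q_{t-1}^i)^2.$$

The law $Q$ is the conditional average of $P_{W_t\mid\Pi_{t-1},V_j}$ on the event $a_i\ne j$. This event has conditional probability at least $1/4$. Convexity of divergence gives $\mathbb E\,D(Q\|\bar P)\le4\beta_{j,t}$. So (9) yields
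$$I(\theta_j;W_t\mid\Pi_{t-1})\le24\beta_{j,t}+32\,\mathbb E\big(q_t^{i(t)}-q_{t-1}^{i(t)}\big)^2.$$

For each hidden $i$, the sequence $q_t^i$ is a martingale that starts at $\alpha_j$. Its increments are orthogonal, so by (6) their expected squares sum to at most $\kappa^2\alpha_j^2$. Summing over $t$ and over $j\in J$, and using (8), we conclude that
$$\sum_{j\in J}I(\theta_j;\Pi)\le56\,\kappa^2N\sum_j\alpha_j^2\le170\,\epsilon^2N\sum_j\alpha_j^2,$$
since $\kappa\le(e-1)\epsilon$. ∎
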